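# A One-Phase Proof of the O(log k)-Approximation for k-Anonymity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table is $k$-anonymous if each of its records coincides with at least $k-1$ others. Park and Shim showed that the minimum number of cells that must be suppressed to reach this state can be approximated within $2(1+\ln 2k)$ in $O(|C||T|)$ time. Here $T$ is the table and $C$ is a precomputed collection of candidate groups: either all sets of $k$ to $2k-1$ records, or the sets defined by frequent itemsets, or those defined by closed frequent itemsets. Their proof passes through an auxiliary optimization problem, a greedy cover, a conversion of the cover into a partition, and a simulation of one greedy algorithm by another.

We give a self-contained proof that uses a one-phase algorithm and two short lemmas about it. It treats the three collections together, keeps the running time, and lowers the ratio to $(2-1/k)H_k$, where $H_k=1+\frac12+\cdots+\frac1k$. It also gives Park and Shim's $O(\beta\log k)$ guarantee for pruned collections.

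**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Anonymity, suppression, greedy approximation, closed frequent itemsets

## 1. INTRODUCTION

Deleting names from a table does not hide the people in it. Anyone who knows that Carol works at night can find her record in Figure 1-(a). The $k$-anonymity model of Samarati and Sweeney [12] therefore asks that every published combination of such attributes occur at least $k$ times. One way to achieve this is to *suppress* cells, that is, to overwrite them with $*$. Figure 1-(b) reaches 2-anonymity with four suppressions. Each suppression loses information, so we want as few as possible.

| | Shift | Site | Role |
|---|---|---|---|
| $v_1$ | Day | North | Nurse |
| $v_2$ | Day | North | Clerk |
| $v_3$ | Day | South | Clerk |
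| $v_4$ | Night | South | Clerk |

(a) A staff table

| | Shift | Site | Role |
|---|---|---|---|
| $v_1$ | Day | North | * |
| $v_2$ | Day | North | * |
| $v_3$ | * | South | Clerk |
| $v_4$ | * | South | Clerk |

(b) The table after four suppressions

**Figure 1: Reaching 2-anonymity by suppression**

The main theorem of Park and Shim [10, Theorems 4.7, 4.11 and 4.14] is a $2(1+\ln 2k)$-approximation for this problem. They first prove it for the collection of all sets of $k$ to $2k-1$ records. Most of their remaining argument transfers the guarantee to collections obtained from itemsets, which are far smaller in practice.

We show that no transfer is needed. A greedy analysis only has to know that any $k$ records lie in a candidate that needs no more suppressions per record than they do. We apply this to the last $k$ records that the algorithm places from each optimal group. One candidate then bounds the cost charged to that whole group, whatever the sizes of the candidate and the group.

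Our contributions are the following.

- We prove the theorem of [10] for all three collections at once, with the smaller ratio $(2-1/k)H_k$. The algorithm keeps its groups disjoint throughout and never builds a cover.
- The same proof gives ratio $\beta(2-1/k)H_k$ for the pruned collections of [10], for every $\beta\ge1$. It also shows that the sets of exactly $k$ records suffice as candidates.
- We show that the original two-phase algorithms of [10] satisfy the smaller ratio as well.

As in [10], the time bound $O(|C||T|)$ does not include preparing the collection $C$, and $|C|$ need not be polynomial when $k$ grows.

## 2. RELATED WORK

We first review earlier bounds and then name the ideas that we borrow.

In [9], optimal suppression is shown to be NP-hard for $k\ge3$, and an $O(k\log k)$-approximation is derived from set cover. The case $k=2$ is solvable in polynomial time [2]. For unrestricted $k$, polynomial-time algorithms achieve ratio $O(k)$ [1] and ratio $m$ [7], where $m$ is the number of attributes.

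The ratio $O(\log k)$ was obtained by Park and Shim [10], whose paper is the closest to this one. Gionis and Tassa [4] obtained it for more general loss measures, in $O(|T|^{2k})$ time. Kenig and Tassa [6] extended the closed-itemset algorithm of [10] from suppression to generalization. These algorithms all compute a cover and then turn it into a partition. A one-phase heuristic, *APPROX-DR*, appears in [10] without a guarantee.

We borrow three ideas. Charging the cost of a greedy choice to the newly covered elements is the classical analysis of set cover [5, 8], in the weighted form due to Chvátal [3]. Resolving an overlap by giving up a record or merging two groups comes from the conversion step of [9, 10]. The suppression length, the use of itemsets, and a greedy ratio with a capped denominator come from [10], where the cap is $2k-1$. What we add is the direct analysis through the last $k$ records of a group, and the combination of these ideas into one phase.

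## 3. PRELIMINARIES

### 3.1 Definitions

Let $T$ be a table with $n$ records and $m$ attributes, and let $1\le k\le n$. Records with equal values count as different elements of $T$.

**DEFINITION 3.1** ([10])**:** *The* suppression length *$a(S)$ of a nonempty set $S\subseteq T$ is the number of attributes that are not constant on $S$. For a collection $\Pi$ of such sets, $a(\Pi)=\sum_{G\in\Pi}a(G)$.*

We use two properties of $a$:

$$a(S)\le a(S')\quad\text{if } S\subseteq S', \tag{1}$$

$$a(S\cup S')\le a(S)+a(S')\quad\text{if } S\cap S'\ne\emptyset. \tag{2}$$

The first is immediate. The second holds because an attribute that is constant on each of two intersecting sets is constant on their union.

To make the records of a group $G$ identical, it is necessary and sufficient to suppress its $a(G)$ nonconstant attributes in every record. Hence the least number of suppressions that makes $T$ $k$-anonymous is

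$$OPT(T)=\min_{\Pi}\sum_{G\in\Pi}|G|\,a(G),$$

where $\Pi$ ranges over the partitions of $T$ into groups of at least $k$ records.

An *item* is an attribute together with a value. The *support set* of an itemset consists of the records that have all of its items. An itemset is *frequent* if its support set has at least $k$ records. It is *closed* [11] if it includes every item common to its support set.

**DEFINITION 3.2:** *$F$ is the collection of all subsets of $T$ with $k$ to $2k-1$ records. $F_{FQ}$ consists of $T$ and the support sets of the frequent itemsets. $F_{CF}$ consists of $T$ and the support sets of the closed frequent itemsets.*

In our time bounds, a collection is supplied as a list of its members $S$ with their lengths $a(S)$, and the output is a partition. Writing out the suppressed table takes a further $O(mn)$ time.

### 3.2 The 2(1 + ln 2k)-Approximation

For comparison, we list the steps of the proof in [10]. We assume none of them.

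1. The optimal groups are split into groups of $k$ to $2k-1$ records, and $k$-anonymity is reduced to minimizing $a(\Pi)$ over such partitions [10, Lemma 4.3, Corollary 4.4].
2. The greedy set cover theorem is applied to $F$.
3. A second procedure converts the cover into a partition.
4. For $F_{FQ}$, a modified greedy algorithm trims each chosen set by a rule with three cases. Trimming is shown to preserve the greedy ratio. An induction then shows that every run of this algorithm is a possible run of the first [10, Lemmas 4.9, 4.10].
5. For $F_{CF}$, itemsets that are not closed are shown to be dispensable [10, Theorem 4.14].

Below, Lemma 4.4 takes the place of steps 1 and 2, including the set cover theorem cited there. Lemma 4.2 takes the place of step 3. Steps 4 and 5 reduce to the observation that follows Definition 4.3.

## 4. ONE-PHASE APPROXIMATION FOR K-ANONYMITY

### 4.1 APPROX-GROW: Growing a Partition

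Let $C$ be a collection of subsets of $T$, called *candidates*, that have at least $k$ records each and together cover $T$. The procedure *APPROX-GROW* in Figure 2 forms one new group in each round. It starts the group with free records of a greedily chosen candidate. If there are too few, it takes other records of that candidate from their current groups. A group that cannot spare a record is taken whole.

```
Procedure APPROX-GROW(T, C)
// U: the free records,  Π: the groups formed so far
begin
1.  Π := ∅, U := T
2.  while U ≠ ∅ do {
3.      Among the S ∈ C that meet U, choose one minimizing
            r(S) = a(S) / min{|S ∩ U|, k}
4.      Move min{|S ∩ U|, k} records of S from U to a new set B
5.      while |B| < k do {
6.          Choose t ∈ S − B, and let G ∈ Π be the group of t
7.          if |G| > k then move t from G to B
8.          else move all of G to B and delete G from Π
9.      }
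10.     Π := Π ∪ {B}
11. }
12. return Π
end
```

**Figure 2: The APPROX-GROW**

**EXAMPLE 4.1:** *Take the table of Figure 1-(a), with $k=2$ and all pairs as candidates. Here $a(\{v_i,v_j\})=|i-j|$. Breaking ties suitably, the first round forms $\{v_2,v_3\}$. The second chooses $\{v_1,v_2\}$ and starts with $B=\{v_1\}$. The group of $v_2$ cannot spare it, so $B$ becomes $\{v_1,v_2,v_3\}$. The third chooses $\{v_3,v_4\}$, and now $v_3$ can be moved alone. The result is Figure 1-(b).* ∎

**LEMMA 4.2:** *After each round, $\Pi$ is a partition of $T-U$ into groups of $k$ to $2k-1$ records. A round that chooses $S$ increases $a(\Pi)$ by at most $a(S)$.*

**Proof:** The first claim holds initially. Suppose that it holds when a round begins. If line 6 is reached, then $B$ contains all records of $S$ that were free, and $|B|<k\le|S|$. So $t$ exists and belongs to a group.

Each move adds at most $k$ records to a set of at most $k-1$, so $B$ ends with $k$ to $2k-1$ records. Every old group that survives keeps at least $k$ records, and by (1) its length does not increase.

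If line 8 is not executed, then $B\subseteq S$ and $a(B)\le a(S)$. Otherwise line 8 ends the inner loop, and $B\subseteq S\cup G$ with $t\in S\cap G$. Then $a(B)\le a(S)+a(G)$ by (1) and (2), while the term $a(G)$ leaves the sum $a(\Pi)$. ∎

Every round removes a record from $U$, so the procedure returns a partition of $T$ after at most $n$ rounds.

### 4.2 Approximation Ratio and Time Complexity

We need only one property of the candidates.

**DEFINITION 4.3:** *For $\beta\ge1$, a collection $C$ of candidates is* $\beta$-complete *if every set $K$ of $k$ records is contained in some $S\in C$ with $a(S)\le\beta\,a(K)$.*

The collections $F$, $F_{FQ}$ and $F_{CF}$ are 1-complete. For $F$, take $S=K$. For the other two, let $I$ be the set of items common to $K$, and let $S$ be its support set (so $S=T$ if $I$ is empty). Since $S\supseteq K$, the itemset $I$ is frequent and the items common to $S$ are exactly those of $I$. Thus $I$ is closed and $a(S)=m-|I|=a(K)$.

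**LEMMA 4.4:** *Let $W$ be the sum, over all rounds, of the length $a(S)$ of the chosen candidate. If $C$ is $\beta$-complete, then*

$$W\le\frac{\beta H_k}{k}\,OPT(T).$$

**Proof:** When a record $t$ leaves $U$ in line 4, give it the price $p(t)=r(S)$ computed in line 3. The prices given in a round add up to $a(S)$, so $W=\sum_{t\in T}p(t)$.

Let $G^*$ be a group of an optimal partition. List its records as $t_1,\dots,t_s$ in the reverse of the order in which they leave $U$, breaking ties arbitrarily. Since $s\ge k$, completeness and (1) give a candidate $S^*\supseteq\{t_1,\dots,t_k\}$ with $a(S^*)\le\beta\,a(G^*)$.

At the start of the round in which $t_i$ leaves $U$, the records $t_1,\dots,t_i$ are all free. Hence $|S^*\cap U|\ge\min\{i,k\}$ at that moment, and the greedy choice gives

$$p(t_i)\le r(S^*)\le\frac{\beta\,a(G^*)}{\min\{i,k\}}.$$

The numbers $1/\min\{i,k\}$ are nonincreasing in $i$. So their average over $i=1,\dots,s$ is at most the average of the first $k$, which is $H_k/k$. Therefore

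$$\sum_{t\in G^*}p(t)\le\frac{\beta H_k}{k}\,|G^*|\,a(G^*).$$

Summing over the optimal groups proves the lemma. ∎

**Time Complexity:** We store every group and every set $S\cap U$ as a doubly linked list with its size, and give each record pointers to its occurrences. Setting this up takes $O(|C|n)$ time. Line 3 takes $O(|C|)$ time in each of at most $n$ rounds. Line 4 takes $O(|C|)$ time for each of the $n$ records. The loop in lines 5–9 needs one scan of $S$ and moves fewer than $2k$ records, so it takes $O(n)$ time. It is entered at most once per candidate, because that candidate has no free record afterwards. The total is $O(|C|n)$.

We can now state the main result.

**THEOREM 4.5:** *Given a $\beta$-complete collection $C$,* APPROX-GROW *runs in $O(|C||T|)$ time and finds a $k$-anonymization with at most $\beta(2-1/k)H_k\cdot OPT(T)$ suppressed cells. In particular, for each of $C=F$, $F_{FQ}$ and $F_{CF}$, its approximation ratio is at most*

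$$(2-1/k)H_k<2(1+\ln 2k).$$

**Proof:** By Lemmas 4.2 and 4.4, the returned groups have at least $k$ records each, and

$$\sum_{G\in\Pi}|G|\,a(G)\le(2k-1)\,a(\Pi)\le(2k-1)\,W\le\beta\Big(2-\frac1k\Big)H_k\cdot OPT(T).$$

The three collections are 1-complete, and $H_k\le1+\ln k$. ∎

This completes the proof of Park and Shim's theorem.

### 4.3 Consequences

**Fewer Candidates:** The sets of exactly $k$ records form a 1-complete collection. With them, Theorem 4.5 gives ratio $(2-1/k)H_k$ in $O(n^{k+1})$ time. The corresponding bound for $F$ is $O(n^{2k})$.

**Pruned Collections:** Let $C$ be 1-complete and $\beta\ge1$. Following [10], keep only

$$C_\beta=\{S\in C: a(S)<m/\beta\}\cup\{T\}.$$

Let $K$ be a set of $k$ records. If $a(K)<m/\beta$, the candidate that 1-completeness provides for $K$ is kept. Otherwise $a(T)\le m\le\beta\,a(K)$. So $C_\beta$ is $\beta$-complete, and Theorem 4.5 gives ratio $\beta(2-1/k)H_k$ in $O(|C_\beta|n)$ time.

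**The Original Algorithms:** Theorem 4.14 of [10] is phrased for a particular algorithm, so we check that our argument covers it too. The algorithms *APPROX-NAIVE*, *APPROX-FQ* and *APPROX-CF* of [10] perform the following two phases on $F$, $F_{FQ}$ and $F_{CF}$ respectively. Here $U$ is the set of uncovered records.

1. While $U\neq\emptyset$, choose a candidate $S$ that meets $U$ and minimizes $a(S)/q$, where $q=\min\{|S\cap U|,2k-1\}$. Add to the cover a subset of $S$ that has $k$ to $2k-1$ records, exactly $q$ of them in $U$.
2. While two sets of the cover share a record, delete it from the larger set if that set has more than $k$ records. Otherwise replace the two sets by their union.

**COROLLARY 4.6:** *These three algorithms have approximation ratio at most $(2-1/k)H_k$.*

**Proof:** Give each newly covered record the price $a(S)/q$. Raising the cap from $k$ to $2k-1$ can only lower $r(S^*)$, so the proof of Lemma 4.4 applies with $\beta=1$. By (1), the cover has total length at most $H_k\cdot OPT(T)/k$. Each step of the second phase reduces the total size of the sets, keeps their sizes between $k$ and $2k-1$, and by (1) and (2) does not increase their total length. The phase therefore ends with a partition that needs at most $(2k-1)H_k\cdot OPT(T)/k$ suppressions. ∎

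## 5. CONCLUSION

The logarithmic guarantee for $k$-anonymity by suppression rests on two facts. A greedily chosen candidate can be worked into a partition at the cost of its own suppression length. The prices paid by an optimal group are bounded through a single candidate that contains its last $k$ records. Neither fact needs an upper bound on the sizes of the candidates or of the optimal groups. For this reason one argument covers small subsets, frequent itemsets and closed frequent itemsets, with ratio $(2-1/k)H_k$.
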